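# On the estimation of the probability of a failure set from a few readings per path

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the probability that a continuous process crosses a barrier beyond the range of the data, when each of $n$ independent paths can be read, without noise, at only $m$ times. Let $k$ be the order of the number of extreme paths. With suitable random times and weights, $m$ readings give the bias bound of a regular grid of $m\min(m,\log k)$ points.

Consider processes that are generalized Pareto above a known threshold, with extreme value index at least $\gamma_0>-1/2$ and with uniformly $\beta$-Hölder spectral paths and marginal parameters. For $1/2<\beta\le1$ the minimax relative error over all monitoring schemes, adaptive or not, is of the order of the error under continuous monitoring plus $(m\min(m,\log k))^{-\beta}$, whenever this sum tends to zero. So the full range of extrapolation is kept if and only if $m\to\infty$, however slowly. For $\beta\le1/2$ a third term appears, which we determine up to a logarithmic factor. In the same model the gain persists, up to a logarithmic factor, for failure sets described by positive first-order statements about piecewise linear barriers. It does not persist for all increasing failure sets.

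Keywords and phrases: failure probability; extremes in function space; sparse monitoring; minimax rate; polynomial approximation

## 1 Introduction and results for barrier crossing

Let $X,X_1,\dots,X_n$ be i.i.d. continuous processes on $[0,1]$. Let $u_n$ be a barrier so high that hardly any of the paths reaches it. We want to estimate $p_n:=P(X\in C_n)$, where
$$C_n:=\{f: f(s)>u_n(s)\text{ for some }s\}.\tag{1}$$
Ferreira, de Haan and Lin (2005) constructed an estimator with $\hat p_n/p_n\xrightarrow{P}1$ for general failure sets in $C[0,1]$. Their example, a critical blood pressure during surgery, is of the form (1) after a change of sign. Their estimator needs complete paths.

Suppose instead that each path can be read at most $m=m(n)\ge2$ times. A *monitoring scheme* chooses successively which path to read and at what time. It may randomize. It is *adaptive* if it uses the values read so far. How well can $p_n$ be estimated, and how should one monitor?

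The closest work is by Drees, de Haan and Turkman (2018). They read all paths on a common grid, interpolate, and give conditions under which the grid is fine enough to be ignored. Discretization of the supremum of a process with known law has also been studied (see e.g. Albin (2004); Li and Liu (2013)). For the bivariate failure problem see Drees and de Haan (2015).

We show that a common grid is not optimal, and we find a scheme that is. The polynomial tools are borrowed from other fields. Linial and Nisan (1990) showed that the probability of a union of $N$ events is approximately determined by the intersections of about $\sqrt N$ of them; see also Nisan and Szegedy (1994). The balance between degree and variance, and the matching of moments, are as in Wu and Yang (2019) and Vinayak, Kong, Valiant and Kakade (2019). For the margins we adapt the multilevel method of Heinrich and Sindambiwe (1999).

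Throughout, $k=k(n)\to\infty$, $k/n\to0$ and $c_n\to\infty$. Let $\gamma(s)\ge\gamma_0$ be the index function and let $a(s)>0$, $b(s)$ be the normalizing functions at level $n/k$, all continuous. Put
$$U_s(z):=b(s)+a(s)\frac{e^{\gamma(s)z}-1}{\gamma(s)} .$$
Let $\Lambda_s$ be the inverse of $U_s$, equal to $\pm\infty$ outside its range, and let $Z(s):=\Lambda_s(X(s))$. We write $U(f)$ for the function $s\mapsto U_s(f(s))$. Further
$$w_\gamma(c):=\int_0^{\log c}(\log c-x)e^{-\gamma x}\,dx,\qquad w_n:=w_{\gamma_0}(c_n).$$
This is the function $w_\gamma$ of Ferreira, de Haan and Lin. The order of $w_n$ is $\log c_n$, $\log^2c_n$ or $c_n^{|\gamma_0|}$ according as $\gamma_0$ is positive, zero or negative.

In the following conditions everything may depend on $n$, except $\gamma_0$ and a constant $H\ge\sup|\gamma|$.

1. There is a continuous process $W\ge0$ with $EW(s)=1$ and $E\sup W\le H$ such that the measure
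$$\nu(A):=\int_{\mathbb R}e^{-z}P(z+\log W\in A)\,dz$$
satisfies
$$\Big|\frac nkP(Z\in A)-\nu(A)\Big|\le\alpha_n\to0 .$$
This is required for the increasing Borel sets $A$ that do not contain the constant $-1$ and for which membership of $f$ depends only on $(f\vee-1)\wedge(H+1)$.

2. The first $n_1:=\lfloor n/2\rfloor$ paths provide estimators with
$$\sup_s\Big(|\hat\gamma(s)-\gamma(s)|+\Big|\frac{\hat a(s)}{a(s)}-1\Big|+\frac{|\hat b(s)-b(s)|}{a(s)}\Big)=O_P(\varepsilon_n),$$
and $w_n\varepsilon_n\to0$.

3. $u_n=U(T+h)$, where $0\le T\le\log c_n$ and $h$ is continuous with $\min h=0$ and $\max h\le H$.

4. With $S:=\{f:\sup(f-h)>0\}$ we have $p_n=\frac kne^{-T}\nu(S)(1+O(\alpha_n))$.

**The scheme.** Put
$$q:=\min\big(m,\lceil\tfrac16\log k\rceil\big),\qquad r:=\lfloor m/q\rfloor .$$
For each of the last $n_2:=n-n_1$ paths draw new independent uniform variables $v_1,\dots,v_q$ on $[0,1]$. Read the path on the $q$ shifted grids $\{(j+v_l)/r: j=0,\dots,r-1\}$, $l=1,\dots,q$.

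**The weights.** Let $P_d$ be the Legendre polynomial of degree $d:=\lfloor(q+1)/2\rfloor$, and let $x_1$ be the smallest zero of $P_d(1-2x)$. Let $K$ be the probability density on $[0,1]$ proportional to $(P_d(1-2x)/(x-x_1))^2$. Its distribution function $Q$ is a polynomial of degree at most $q$. Define $\psi(0),\dots,\psi(q)$ by
$$Q(x)=\sum_{j=0}^q\psi(j)\binom qjx^j(1-x)^{q-j}.\tag{2}$$

**The estimator.** Let $\hat U_s$ and $\hat\Lambda_s$ be the estimated transformations. We lower the barrier into the range of the data:
$$\hat y(s):=\hat\Lambda_s(u_n(s)),\qquad\hat T:=\inf\hat y,\qquad\hat u:=\hat U(\hat y-\hat T).\tag{3}$$
Let $J_i$ be the number of grids on which some reading of $X_i$ exceeds $\hat u$. Set
$$\hat p_n:=\frac{e^{-\hat T}}{n_2}\sum_{i>n_1}\psi(J_i).\tag{4}$$
An estimator is set to zero whenever it is not defined.

Finally let $\operatorname{osc}_\delta g:=\sup_{|s-t|\le\delta}|g(s)-g(t)|$ and $\omega(\delta):=E\operatorname{osc}_\delta(We^{-h})$.

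**Theorem 1.1.** *If Conditions 1–4 hold, then*
$$\frac{\hat p_n}{p_n}-1=O_P\Big(w_n\varepsilon_n+k^{-1/2}+\alpha_n+\omega\Big(\frac1{mq}\Big)\Big).$$

Counting crossings on a regular grid of $N$ points gives the term $\omega(1/N)$. So $m$ readings do the work of $mq$. Neither the scheme nor the weights depend on $\omega$.

**Remark 1.1.** *The domain of attraction condition in $C[0,1]$ implies Condition 1 for some $\alpha_n\to0$. Indeed, truncate the functions at $-2$ and $H+2$ and restrict both measures to $\{\sup f>-2\}$. Their Prokhorov distance tends to zero. For $\delta<1$ the $\delta$-neighbourhoods of $A$ and $A+\delta$ lie in $A-\delta$ and $A$ respectively, and $\nu(A\pm\delta)=e^{\mp\delta}\nu(A)$.*

Theorem 1.1 takes the marginal estimators as given. We now construct them from the readings, and prove optimality, in a specific class of processes.

Fix $0<\beta\le1$, $\gamma_0>-1/2$ and $L\ge\max(3,\gamma_0+1)$. These constants and $k$ are known. Call $g$ *Hölder* if $|g(s)-g(t)|\le L|s-t|^\beta$ for all $s,t$. Let
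$$\Theta:=[\gamma_0,L]\times[1/L,L]\times[1,L].$$
The class $\mathcal P_n$ consists of the laws on $C[0,1]$ such that
$$P(X_+\in A)=\frac kn\int_{\mathbb R}e^{-z}P\big(U(z+V)_+\in A\big)\,dz\tag{5}$$
for all Borel sets $A$ not containing the zero function. Here

- $U_s(z)=\sigma(s)\big(e^{\gamma(s)(z+\mu(s))}-1\big)/\gamma(s)$, where $\theta=(\gamma,\sigma,\mu)$ maps $[0,1]$ into $\Theta$ and has Hölder components;
- $V$ is a random Hölder function with $|V|\le L$ and $Ee^{V(s)}=1$ for all $s$.

So above the threshold $0$ the process is a generalized Pareto process (cf. Ferreira and de Haan (2014)), with unknown margins and unknown dependence. Nothing is assumed below the threshold.

The *depth* of a continuous barrier $u$ is $T:=\min_s\Lambda_s(u(s))$. Its crossing probability is of order $(k/n)e^{-T}$. Let $\mathcal F_n$ be the set of pairs formed by a law in $\mathcal P_n$ and a continuous barrier with $0\le T\le\log c_n$. No stability condition is put on the barrier; for example it may be constant while $\gamma$ varies. Define
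$$\varepsilon_n^*:=k^{-1/2}+(km)^{-\beta}\log^3(km),\qquad\rho_n:=w_n\big(k^{-1/2}+(km)^{-\beta}\big)+(mq)^{-\beta}.$$

**Theorem 1.2.**

*(a) If $w_n\varepsilon_n^*\to0$, there are a non-adaptive scheme and an estimator such that, uniformly over $\mathcal F_n$,*
$$\frac{\hat p_n}{p_n}-1=O_P\big(w_n\varepsilon_n^*+(mq)^{-\beta}\big).$$

*(b) There is $c>0$ such that for all large $n$, every scheme and every estimator $\tilde p_n$,*
$$\sup_{\mathcal F_n}P\Big(\Big|\frac{\tilde p_n}{p_n}-1\Big|\ge c\min(1,\rho_n)\Big)\ge\frac13 .$$

*(c) If all paths are read at the same $m$ predetermined times, then (b) also holds with $w_nm^{-\beta}$ in place of $\rho_n$. If in addition the margins are known, it still holds with $m^{-\beta}$.*

For $\beta>1/2$ we have $\varepsilon_n^*\asymp k^{-1/2}$, so the bounds meet.

**Corollary 1.1.** *Let $\beta>1/2$. Estimation with $\hat p_n/p_n\xrightarrow{P}1$ uniformly over $\mathcal F_n$ is possible if and only if $m\to\infty$ and $w_n/\sqrt k\to0$. The minimax relative error is then of order*
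$$\frac{w_n}{\sqrt k}+\big(m\min(m,\log k)\big)^{-\beta}.$$

**Remark 1.2.** *The requirement $w_n/\sqrt k\to0$ is the one that Ferreira, de Haan and Lin impose on completely observed paths. By (c), a common grid also needs $m/w_n^{1/\beta}\to\infty$. For $\gamma_0<0$ and $c_n\ge k$ this means more than $k^{|\gamma_0|/\beta}$ readings per path.*

**Remark 1.3.** *For $\beta\le1/2$ the bounds differ by the factor $\log^3(km)$ in one term, and we have not closed this gap. They still locate the critical index. Let $c_n=k$, which reaches probabilities of order $1/n$, and let $m\to\infty$ with $m=k^{o(1)}$. Then uniformly consistent estimation is possible for $\gamma_0>-\beta$ and impossible for $\gamma_0<-\beta$.*

Other failure sets are treated in Section 4. In the proofs $c$ and $C$ are positive constants that do not depend on $n$ or $m$.

## 2 Proof of Theorem 1.1

We need one lemma for the margins, one for the weights, and a proposition for the bias. The first lemma is a quantitative form of Lemma 2.3 of Ferreira, de Haan and Lin (2005).

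**Lemma 2.1.** *Fix $H'>0$. Suppose that the supremum in Condition 2 is at most $\varepsilon$ and that $\varepsilon w_n$ is small enough. Then, with $\tau:=C\varepsilon w_n$,*
$$U_s(z-\tau)\le\hat U_s(z)\le U_s(z+\tau)$$
*for all $s$ and all $z\in[-H',\log c_n+H']$.*

*Proof.* Drop $s$. We have $U(z)=b+a\int_0^ze^{\gamma y}dy$, and $\varepsilon|z|$ is bounded because $w_n\ge c\log c_n$. Hence
$$|\hat U(z)-U(z)|\le C\varepsilon ae^{\gamma z}\Big(e^{-\gamma z}+\Big|\int_0^z(1+|y|)e^{-\gamma(z-y)}dy\Big|\Big).$$
For $z<0$ the bracket is bounded. For $z\ge0$ it decreases in $\gamma$, and at $\gamma=\gamma_0$ it is at most $Cw_n$. On the other hand $|U(z\pm\tau)-U(z)|\ge c\tau ae^{\gamma z}$ for $\tau\le1$. □

**Lemma 2.2.** *We have $\psi(0)=0$, $\psi(q)=1$, $|\psi(j)|\le4^q$ and $\int_0^1xK(x)\,dx\le\pi^2/q^2$.*

*Proof.* The first two statements follow from (2) at $x=0$ and $x=1$.

The polynomial $P_d(1-2x)$ is orthogonal to all polynomials of lower degree. Therefore $\int(x-x_1)K(x)\,dx=0$, and $K$ has mean $x_1$. The largest zero of $P_d$ is $\cos\phi$ with $0<\phi<2\pi/(2d+1)$ (Szegő (1975), Theorem 6.21.2). Thus $x_1=\sin^2(\phi/2)\le\pi^2/q^2$.

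By Bernstein's inequality, a polynomial of degree at most $q$ that is bounded by one on $[-1,1]$ is bounded at any complex $y$ by $\max_\pm|y\pm\sqrt{y^2-1}|^q$. Apply this to $Q((1+y)/2)$ at $y=(t-1)/(t+1)$, where $|t|=1$ and $t\ne-1$. We get
$$\Big|\sum_j\psi(j)\binom qjt^j\Big|=\Big|(1+t)^qQ\Big(\frac t{1+t}\Big)\Big|\le\max_\pm|t-1\pm2i\sqrt t|^q\le4^q.$$
Cauchy's estimate for the coefficients gives $|\psi(j)|\le 4^q$. □

For a function $f$ put
$$f^\sharp(v):=\max_{0\le j<r}f\Big(\frac{j+v}r\Big),\qquad\ell(f):=\operatorname{Leb}\{v\in[0,1]:f^\sharp(v)>0\}.$$
So $\ell(f)$ is the probability that one shifted grid finds a positive value of $f$. Write $\omega_n:=\omega(1/(mq))$.

**Proposition 2.1.** *We have $1\le\nu(S)\le H$ and*
$$0\le\nu(S)-\int Q(\ell(f-h))\,\nu(df)\le(1+2\pi^2)\,\omega_n,\tag{6}$$
$$0\le\nu(S)-\nu\{f:\min_v(f-h)^\sharp(v)>0\}\le3q^2\omega_n.\tag{7}$$

*Proof.* Let $g:=We^{-h}$ and substitute $y=e^{-z}$ in the definition of $\nu$. This gives $\nu(S)=E\max g$. It lies in $[1,H]$ because $\min h=0$ and $EW(s)=1$. In the same way the integral in (6) equals
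$$E\int_0^\infty Q(\ell(g-y))\,dy=E\int_0^1K(x)\operatorname{Leb}\{y>0:\ell(g-y)\ge x\}\,dx .$$

There is $v^*$ with $g^\sharp(v^*)=\max g$. On an interval of length $x$ in $[0,1]$ containing $v^*$ we have $g^\sharp\ge\max g-\operatorname{osc}_{x/r}g$. So for $x>0$ the Lebesgue measure in the last display lies between $\max g-\operatorname{osc}_{x/r}g$ and $\max g$. The difference in (6) therefore lies between $0$ and $\int K(x)\,\omega(x/r)\,dx$.

Since $\omega$ is increasing and subadditive and $r\ge m/(2q)$,
$$\omega(x/r)\le(1+2q^2x)\,\omega_n .$$
Now (6) follows from Lemma 2.2. The difference in (7) equals $E(\max g-\min g^\sharp)$, which is at most $\omega(1/r)\le3q^2\omega_n$. □

*Proof of Theorem 1.1.* Condition on the first $n_1$ paths. Outside an event of arbitrarily small probability, Lemma 2.1 applies with $\tau=O(w_n\varepsilon_n)$ and gives
$$\sup|\hat y-(T+h)|\le\tau.\tag{8}$$
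Hence $|\hat T-T|\le\tau$. By Lemma 2.1 again, $\tilde h(s):=\Lambda_s(\hat u(s))$ satisfies $|\tilde h-h|\le3\tau$. We may assume $3\tau<1$.

Given $X_i$, the count $J_i$ is binomial with parameters $q$ and $\ell(Z_i-\tilde h)$. By (2),
$$E\psi(J_i)=EQ(\ell(Z-\tilde h)).$$
The weights may be large, but $Q$ is increasing. So this mean lies between the means obtained with $h\pm3\tau$ in place of $\tilde h$. Condition 1 applies to the sets $\{f:\ell(f-h\mp3\tau)>x\}$, and we integrate it against $K(x)\,dx$. Using $\nu(A+t)=e^{-t}\nu(A)$ and (6), we find
$$\Big|\frac nkE\psi(J_i)-\nu(S)\Big|\le C\delta_n,\qquad\delta_n:=\tau+\alpha_n+\omega_n.$$

For the variance, Lemma 2.2 gives
$$\psi(J_i)^2\le1_{\{J_i>0\}}+16^q\,1_{\{0<J_i<q\}}.$$
Consider the increasing sets
$$A^+:=\{f:\sup(f-h)>-3\tau\}\ \supset\ A^-:=\{f:\min_v(f-h)^\sharp(v)>3\tau\}.$$
If $J_i>0$ then $Z_i\in A^+$. If $J_i<q$ then $Z_i\notin A^-$. By Condition 1 and (7),
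$$\frac nkP(J_i>0)\le C,\qquad\frac nkP(0<J_i<q)\le Cq^2\delta_n .$$
Since $\log16<3$, we have $16^qq^2\le C\sqrt k$. Therefore
$$\operatorname{Var}\Big(\frac n{kn_2}\sum_{i>n_1}\psi(J_i)\Big)\le\frac Ck+\frac{C\delta_n}{\sqrt k}\le C(k^{-1/2}+\delta_n)^2 .$$
By Chebyshev's inequality, $(n/k)e^{\hat T}\hat p_n=\nu(S)+O_P(k^{-1/2}+\delta_n)$. Condition 4 and $\nu(S)\ge1$ finish the proof. □

## 3 Proof of Theorem 1.2

We first estimate the margins and deduce (a). Two further propositions then give (b) and (c).

For $\theta=(\gamma,\sigma,\mu)\in\Theta$ and $0\le x\le1/L$ let $F_\theta(x):=e^\mu(1+\gamma x/\sigma)^{-1/\gamma}$. Note that $1+\gamma x/\sigma>1/2$. Define
$$M(\theta):=\Big(\int_0^{1/L}x^jF_\theta(x)\,dx\Big)_{j=0,1,2}.$$

**Lemma 3.1.** *For $\theta,\theta'\in\Theta$ we have $|M(\theta)-M(\theta')|\ge c|\theta-\theta'|$.*

*Proof.* Let $\theta\ne\theta'$. The $x$-derivative of $\log F_\theta-\log F_{\theta'}$ is $(\sigma'+\gamma'x)^{-1}-(\sigma+\gamma x)^{-1}$. It either vanishes identically, in which case $\mu\ne\mu'$, or has at most one zero. So $F_\theta-F_{\theta'}$ has at most two zeros. Some polynomial of degree at most two then has the same sign almost everywhere. Hence $M(\theta)\ne M(\theta')$.

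The derivative of $\log F_\theta$ in a direction $(\dot\gamma,\dot\sigma,\dot\mu)\ne0$ has $x$-derivative $(\dot\sigma+\dot\gamma x)/(\sigma+\gamma x)^2$ and equals $\dot\mu$ at $x=0$. The same argument shows that the Jacobian of $M$ is nonsingular. The lemma follows because $M$ is continuously differentiable and $\Theta$ is compact and convex. □

**Proposition 3.1.** *There is a non-adaptive scheme for the first $n_1$ paths, and an estimator $\hat\theta$ that is a step function of $s$, such that $E\sup_s|\hat\theta(s)-\theta(s)|\le C\varepsilon_n^*$ throughout $\mathcal P_n$.*

*Proof.* Put $\bar X:=\min(X_+,1/L)$ and $Y:=(\bar X,\bar X^2/2,\bar X^3/3)$. By (5),
$$\frac nkEY(s)=M(\theta(s)),\qquad P(Y\not\equiv0)\le C\frac kn.$$
The quantity $\min(U_s(z)_+,1/L)$ is a Lipschitz function of $(\theta(s),z)\in\Theta\times\mathbb R$, since it does not change when $z+\mu$ is truncated to $[0,2]$. Hence $|Y(s)-Y(t)|\le C|s-t|^\beta$ almost surely.

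Choose $l^*$ with $2^{l^*}\le km<2^{l^*+1}$. For $1\le l\le l^*$, a *pair of level $l$* is $(t-2^{-l},t)$, where $t<1$ is a positive odd multiple of $2^{-l}$. Its increment is $Y(t)-Y(t-2^{-l})$. Level $0$ consists of the single time $0$, with increment $Y(0)$. At each multiple of $2^{-l^*}$ in $[0,1)$, the value of $Y$ is a sum of increments, at most one from each level.

For each path draw $\lfloor m/2\rfloor$ pairs independently and read the path at these times. The level $l$ is drawn with probability proportional to $(l+1)^{-2}$, and the pair is uniform within its level. A given pair of level $l$ is drawn at least once with a known probability
$$\pi_l\ge c\min\big(1,\ m2^{-l}(l+1)^{-2}\big).$$

For each pair, add its increments over the paths for which it was drawn, and multiply by $n/(kn_1\pi_l)$. This is an unbiased estimator of the corresponding increment of $M(\theta(\cdot))$. Its summands are independent and bounded by $C2^{-l\beta}/(k\pi_l)$. Their total variance is at most $C2^{-2l\beta}/(k\pi_l)$. By Bernstein's exponential inequality and a union bound, the expected largest error at level $l$ is at most $C2^{-l\beta}(\sqrt{y_l}+y_l)$, where
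$$y_l:=\frac{l+1}{k\pi_l}\le C\,\frac{l+1}k+C\,\frac{(l+1)^32^l}{km}.$$
The sum over the levels is at most a constant times
$$\frac1{\sqrt k}+\frac1{\sqrt{km}}\sum_{l\le l^*}(l+1)^{3/2}2^{l(1/2-\beta)}+\frac1{km}\sum_{l\le l^*}(l+1)^32^{l(1-\beta)},$$
which is $O(\varepsilon_n^*)$.

Add up the estimated increments, and extend the result to a step function $\hat M$ on $[0,1]$. The extension costs $O((km)^{-\beta})$. Let $\hat\theta(s)$ minimize $|M(\cdot)-\hat M(s)|$ over $\Theta$. By Lemma 3.1, $|\hat\theta(s)-\theta(s)|\le C|\hat M(s)-M(\theta(s))|$. □

*Proof of Theorem 1.2(a).* The quantities $a=\sigma e^{\gamma\mu}$ and $b=\sigma(e^{\gamma\mu}-1)/\gamma$ are smooth on $\Theta$, and $a$ is bounded below. So Condition 2 holds with $\varepsilon_n^*$. Since $\mu\ge1$, (5) gives Condition 1 with $W=e^V$, $H=e^L$ and $\alpha_n=0$.

The standardized barrier $y(s):=\Lambda_s(u_n(s))$ may be rough or infinite. We replace it by
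$$y^*(s):=\inf_t\{y(t)+L|s-t|^\beta\}.$$
For every Hölder function $f$ we have $\sup(f-y)=\sup(f-y^*)$. The function $h:=y^*-T$ is Hölder, with minimum $0$ and maximum at most $L$. By (5), Condition 4 holds exactly for this $h$. Also $\omega(\delta)\le C\delta^\beta$.

Use $\hat y^*$ in place of $\hat y$ in (3). By Lemma 2.1 and monotonicity, $y$ and $\hat y$ differ by at most $\tau$ after truncation at $T+L+1$. For $\tau\le1$ this truncation changes neither $y^*$ nor $\hat y^*$. So (8) holds for $\hat y^*$. The proof of Theorem 1.1 used the barrier only through (8) and Condition 4, and its constants are uniform over $\mathcal F_n$. □

For the lower bounds we use Le Cam's two-point argument. Take two laws with the same failure set. Suppose that their failure probabilities have ratio at least $1+4t$, where $t\le1/2$, and that the laws of the recorded data are at total variation distance at most $1/3$. No number has relative error less than $t$ for both probabilities. So under one of the laws, the relative error of any estimator is at least $t$ with probability at least $1/3$.

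All our examples have the form
$$X(s)=\Big(\frac{e^{\gamma(s)(R+D(s))}-1}{\gamma(s)}\Big)_+ .\tag{9}$$
Here $R\ge-1$ and $P(R>z)=(k/n)e^{2-z}$ for $z\ge-1$. The random function $D$ is independent of $R$. Both $D$ and $\gamma-\gamma_0\ge0$ have supremum norm and $\beta$-Hölder constant $O(\eta)$, where $\eta$ is a small constant. With $\kappa(s):=\log Ee^{D(s)}$, the law of (9) satisfies (5) for $\sigma=1$, $\mu=2+\kappa$ and $V=D-\kappa$. So it belongs to $\mathcal P_n$.

In this section the barrier is the constant
$$u_n:=\int_0^{1+\log c_n}e^{\gamma_0y}\,dy .$$
Let $\varphi(x):=(1-|2x-1|)_+$, and call $(j/N,(j+1)/N)$ the $j$-th of $N$ cells.

**Proposition 3.2.** *The bound in (b) holds with $w_nk^{-1/2}$ in place of $\rho_n$, and also with $w_n(km)^{-\beta}$. For common times it holds with $w_nm^{-\beta}$.*

*Proof.* Take $D=0$. Define $z(\gamma)$ by $\int_0^{z(\gamma)}e^{\gamma y}dy=u_n$. Then $p_n=(k/n)e^{2-z(\max\gamma)}$, and implicit differentiation gives $z'(\gamma)=-w_\gamma(e^{z(\gamma)})$.

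Let $0<\delta\le\eta/w_n$. On $[\gamma_0,\gamma_0+\delta]$ we have $|z'|\le Cw_n$, so $z\ge\log c_n$ if $\eta$ is small. It follows that $|z'|\ge c_n^{-\delta}w_n\ge cw_n$ on this interval. Raising $\max\gamma$ from $\gamma_0$ to $\gamma_0+\delta$ therefore multiplies $p_n$ by at least $1+c\delta w_n$. The depth stays in $[0,\log c_n]$. We compare $\gamma\equiv\gamma_0$ with two kinds of alternative.

First take $\gamma\equiv\gamma_0+\delta$ with $\delta=\eta\min(k^{-1/2},1/w_n)$. Each path is constant. It is nonzero with probability $e^2k/n$, and its value is then generalized Pareto with shape $\gamma$. The square root of that density is absolutely continuous in $\gamma$, with Fisher information $2/((1+\gamma)(1+2\gamma))\le C$. So the squared Hellinger distance between the complete samples is at most $Ck\delta^2\le C\eta^2$. This proves the first claim.

Next take $\gamma(s)=\gamma_0+\delta\varphi(Ns-j)$ with $N=\lceil24km\rceil$ and $\delta=\eta\min(N^{-\beta},1/w_n)$. Run the scheme under both laws with the same $R_1,\dots,R_n$ and the same randomization. The records agree until a path with $R_i>0$ is read in cell $j$. The expected total number of readings of such paths is at most $e^2km$. So for some $j$ the records differ with probability at most $e^2km/N<1/3$. This proves the second claim.

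For common times take $N=m+1$ instead, and choose a cell that contains no reading. □

**Lemma 3.2.** *Let $1\le d\le m$ and $N=100md$. There are random variables $\xi_0,\xi_1$ in $[0,1]$ with equal moments up to order $d$ and with*
$$E(1-\xi_0)^N-E(1-\xi_1)^N\ge\tfrac14 .$$
*Consider $m$ tosses of a coin whose success probability is $\xi_0$, respectively $\xi_1$. The two laws of the tosses are at total variation distance at most $2^{-d}$, and they are equal if $d=m$.*

*Proof.* Put $x_0:=d/(12m)$, so that $1/N\le x_0$. Suppose that a polynomial $p$ of degree at most $d$ is within $1/8$ of $(1-x)^N$ on $[0,x_0]$. Markov's inequality for derivatives gives $|p'|\le(2d^2/x_0)(9/8)=27md$ there. Hence $p(0)-p(1/N)\le0.27$. But $p(0)-p(1/N)\ge1-e^{-1}-1/4>0.38$, a contradiction.

By the Hahn–Banach theorem there is a signed measure of norm one on $[0,x_0]$ that annihilates these polynomials and gives $(1-x)^N$ an integral of at least $1/8$. Let $\xi_0$ and $\xi_1$ have as laws twice its positive part and twice its negative part.

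Given $\xi$, the tosses have law $(\delta_0+\xi(\delta_1-\delta_0))^{\otimes m}$, where $\delta_0,\delta_1$ are point masses. The coefficient of $\xi^j$ is a signed measure of norm at most $\binom mj2^j$. The terms with $j\le d$ cancel in the difference of the two mixtures. What remains has norm at most
$$\sum_{d<j\le m}\binom mj(2x_0)^j\le\sum_{d<j\le m}\Big(\frac{2emx_0}j\Big)^j\le\sum_{d<j\le m}2^{-j}.\qquad\square$$

**Proposition 3.3.** *The bound in (b) holds with $(mq)^{-\beta}$ in place of $\rho_n$. For common times it holds with $m^{-\beta}$. Both statements remain true when the margins are known.*

*Proof.* Apply Lemma 3.2 with $d=\min(m,\lceil2\log_2k\rceil)$, which is of order $q$. In (9) take $\gamma\equiv\gamma_0$ and
$$D(s)=\delta\sum_{j=0}^{N-1}I_j\,\varphi(Ns-j),\qquad\delta:=\eta N^{-\beta}.$$
Under law $i\in\{0,1\}$, each path draws its own copy of $\xi_i$ and then independent Bernoulli variables $I_j$ with that success probability. The margins agree because $E\xi_0=E\xi_1$. The failure probability is proportional to
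$$Ee^{\sup D}=e^\delta-(e^\delta-1)E(1-\xi_i)^N .$$
So the ratio of the two failure probabilities is at least $1+c\delta$.

Suppose we are given $R$ for every path, together with $m$ tosses of its coin if $R>-1$. (If $R=-1$ the path is zero.) Then we can simulate any scheme: whenever it enters a new cell on a path, we use the next toss as the value of $I_j$. Given the coin, the $I_j$ are i.i.d., so the simulation has the correct law also for adaptive schemes. The simulation rule is the same under both laws. Hence the distance between the laws of the records is zero if $d=m$. Otherwise it is at most $e^3k2^{-d}\le e^3/k$.

For common times take $N=m+2$ and put bumps only in two cells that contain no reading. Let their indicators be fair coins, equal under one law and opposite under the other. The margins and the records have the same laws, while $P(\sup D=\delta)$ is $1/2$ in one case and $1$ in the other. □

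*Proof of Theorem 1.2(b) and (c).* One of the three terms of $\rho_n$ is at least $\rho_n/3$. So both parts follow from Propositions 3.2 and 3.3. □

## 4 Results for other failure sets

Example: a short excursion may be harmless. Failure may instead mean that the process stays above a level for five minutes without interruption. It may also mean that a warning level is passed and that a second level is passed between ten and twenty minutes later. Does the factor $q$ survive for such events?

We keep the class $\mathcal P_n$. Failure sets are now sets of bounded functions on $[0,1)$. Call $C_n$ *increasing* if $f\in C_n$ and $g_+\ge f_+$ imply $g\in C_n$. Its depth is
$$T:=\inf\{z\in\mathbb R:U(z)\in C_n\},$$
which agrees with the earlier definition for barriers above the threshold.

Fix a positive integer $N_0$. A *positive first-order statement* is a sentence built with "and", "or", "for some time" and "for all times" from

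- the crossings $f(s)>u_j(s)$, for finitely many barriers $u_j$;
- the comparisons of times $s<t+i/N_0$ and $s<i/N_0$, with $i\in\mathbb Z$, and their negations.

The barriers are nonnegative and piecewise linear, and may depend on $n$. (Piecewise linearity only ensures that the estimator below is measurable.) The functions that satisfy the sentence form an increasing set. Barrier crossing and both events of the example are of this kind.

**Theorem 4.1.** *Let $m\to\infty$ and $w_n\varepsilon_n^*\to0$. There are non-adaptive schemes and estimators for which the following holds, uniformly over $\mathcal P_n$ and over the stated failure sets with depth in $[0,\log c_n]$.*

*(a) For increasing failure sets, $\hat p_n/p_n-1=O_P(w_n\varepsilon_n^*+m^{-\beta})$.*

*(b) For failure sets given by a fixed positive first-order statement,*
$$\frac{\hat p_n}{p_n}-1=O_P\big(w_n\varepsilon_n^*+(mq)^{-\beta}\log^\lambda q\big),$$
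*where $\lambda$ depends only on the statement.*

Some restriction on the failure set is necessary in (b).

**Theorem 4.2.** *There are $c>0$ and increasing failure sets $C_n$, not depending on $m$, with the following property. For all large $n$ and every $m\ge2$ there are two laws in $\mathcal P_n$ under which every scheme yields identically distributed records, although their failure probabilities have ratio at least $1+cm^{-\beta}$. The two laws have the same margins and give $C_n$ a depth in $[0,\log c_n]$.*

The proof of Theorem 4.1(b) uses two known facts. A finite monoid is *aperiodic* if there is $j$ such that $x^j=x^{j+1}$ for all its elements $x$.

**Fact 1** (Ehrenfeucht–Fraïssé theory; see Rosenstein (1982)). *Consider linear orders whose points are labelled from a fixed finite set. Say that two of them have the same type if they satisfy the same first-order sentences of quantifier depth at most a given number. The types form a finite aperiodic monoid under concatenation.*

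**Fact 2.** *Let $\mathbb M$ be a finite aperiodic monoid and let $\mathbb F\subset\mathbb M$. There is $\lambda_0\ge0$ such that for all large $B$ some function $\Pi:\mathbb M^B\to[0,1]$ satisfies*
$$|\Pi(x)-1_{\{x_1\cdots x_B\in\mathbb F\}}|\le1/B\quad\text{for all }x,$$
*and is a sum of functions that each depend on at most $d:=\lfloor\sqrt B\log^{\lambda_0}B\rfloor$ coordinates.*

Fact 2 combines three theorems. The words with product in $\mathbb F$ form a star-free language (Schützenberger (1965)). Membership of a word of length $B$ in a star-free language can be decided with bounded error by a quantum algorithm that makes $\sqrt B(\log B)^{O(1)}$ queries (Aaronson, Grier and Schaeffer (2019)); repeating it $O(\log B)$ times reduces the error to $1/B$. The acceptance probability of an algorithm with $t$ queries is a sum of functions of at most $2t$ letters (Beals, Buhrman, Cleve, Mosca and de Wolf (2001)). We only use the existence of $\Pi$, and our estimator is an ordinary statistic.

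**Lemma 4.1.** *There is an unbiased estimator of $\Pi(x)$, bounded in absolute value by $(2B+2)^d$, that uses a random set of at most $d$ coordinates chosen independently of $x$.*

*Proof.* For $A\subset\{1,\dots,B\}$ let $x^A$ be $x$ with the coordinates outside $A$ replaced by the unit of $\mathbb M$. Put
$$\Pi_A(x):=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\,\Pi(x^{A'}).$$
By Möbius inversion $\Pi=\sum_A\Pi_A$. If $|A|>d$, then each summand of $\Pi$ in Fact 2 ignores some coordinate in $A$, so $\Pi_A=0$. Otherwise $|\Pi_A|\le2^d$. Draw $A$ uniformly from the sets of size at most $d$. Multiply $\Pi_A(x)$ by the number of these sets, which is at most $(B+1)^d$. □

*Proof of Theorem 4.1.* For bounded $f$ define
$$G(f):=T+\sup\{z:U(f-z)\in C_n\}.$$
Then $G(0)=0$, $G$ is increasing and $G(f+z)=G(f)+z$. Hence $G$ is 1-Lipschitz for the supremum norm, and $\inf f\le G(f)\le\sup f$. Moreover $U(f)\in C_n$ if $G(f)>T$, and $U(f)\notin C_n$ if $G(f)<T$. In (5) the case $G(z+V)=T$ has measure zero. So the failure event is measurable for the completed law, and
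$$p_n=\frac kne^{-T}Ee^{G(V)},\qquad|G(V)|\le L.$$

Put $\zeta:=L+2$ and $\bar Z:=(Z\vee0)\wedge2\zeta$. This function is Hölder almost surely. If the truncation changes $z+V$, then both versions lie entirely below $\zeta-1$ or both lie entirely above $\zeta+1$. Therefore
$$\frac nkP(G(\bar Z)>y)=e^{-y}Ee^{G(V)}\qquad\text{for }|y-\zeta|\le1.\tag{10}$$

Use Proposition 3.1 on the first $n_1$ paths and condition on them. Define $\hat T$, $\hat G$ and $\tilde Z$ like $T$, $G$ and $\bar Z$, but with the estimated margins. Outside an event of arbitrarily small probability, Lemma 2.1 applies with $\tau=O(w_n\varepsilon_n^*)$. It gives $|\hat T-T|\le\tau$ and $|\tilde Z-\bar Z|\le\tau$, and also $|\hat G(f)-G(f)|\le2\tau$ whenever $0\le f\le2\zeta$.

Let $\tilde Z^N(s):=\tilde Z(\lfloor Ns\rfloor/N)$ and $\Gamma_N:=\hat G(\tilde Z^N)$. Then
$$|\Gamma_N-G(\bar Z)|\le3\tau+LN^{-\beta}.\tag{11}$$
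Both estimators have the form $\hat p_n=e^{\zeta-\hat T}n_2^{-1}\sum_{i>n_1}\Psi_i$, where $\Psi_i$ is computed from the readings of $X_i$.

(a) Take $\Psi=1_{\{\Gamma_m>\zeta\}}$. By (10) and (11) the relative bias is $O(\tau+m^{-\beta})$. The relative variance is $O(1/k)$.

(b) We first remove the time delays, by a device of Ouaknine, Rabinovich and Worrell (2009). Write each time as $s=s'+i/N_0$ with $s'\in[0,1/N_0)$. A quantifier over $s$ becomes a quantifier over $s'$ and a finite conjunction or disjunction over $i$. A comparison of times becomes true, false or a comparison $s'<t'$. Label $s'$ by the truth values of all crossings at its $N_0$ translates. The statement is now a first-order sentence about the labelled order $[0,1/N_0)$. Let $\mathbb M$ be the monoid of Fact 1 for its quantifier depth, and let $\mathbb F$ be the set of types that satisfy it.

Put
$$B:=\lfloor q^2/\log^{2\lambda_0+3}q\rfloor,\qquad N:=N_0Br .$$
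Then $N\ge c\,mq/\log^{2\lambda_0+3}q$ and $d=O(q/\log^{3/2}q)$. In particular $(2B+2)^d=k^{o(1)}$.

Cut $[0,1/N_0)$ into $B$ equal half-open intervals. Let $x_1,\dots,x_B$ be their types under the labelling given by the step function $\hat U(\tilde Z^N+\hat T-\zeta)$. Each $x_j$ can be computed from $N_0r$ readings. The product $x_1\cdots x_B$ lies in $\mathbb F$ exactly when this step function lies in $C_n$. That is the case if $\Gamma_N>\zeta$, and it is not the case if $\Gamma_N<\zeta$.

Read each path on a regular grid of $m':=\lfloor m/2\rfloor$ points, and also at the times needed for Lemma 4.1. The latter number at most $dN_0r\le m/2$ for large $n$. With $t:=L(m')^{-\beta}$, set $\Psi=1$ if $\Gamma_{m'}>\zeta+t$ and $\Psi=0$ if $\Gamma_{m'}<\zeta-t$. Otherwise call the path *undecided* and let $\Psi$ be the estimator of Lemma 4.1.

By (11), an undecided path has $|G(\bar Z)-\zeta|\le2t+3\tau$. By (10) this has probability at most $C(k/n)(m^{-\beta}+\tau)$. From (11) and Fact 2,
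$$\big|E(\Psi\mid X)-1_{\{G(\bar Z)>\zeta\}}\big|\le1_{\{|G(\bar Z)-\zeta|\le3\tau+LN^{-\beta}\}}+\frac1B\,1_{\{\text{undecided}\}}.$$
Since $B\ge q$ for large $n$, the relative bias is $O(\tau+N^{-\beta}+(mq)^{-\beta})$. The relative variance is at most
$$\frac Ck\big(1+k^{o(1)}(m^{-\beta}+\tau)\big)\le C\big(k^{-1/2}+(mq)^{-\beta}+\tau\big)^2,$$
where we used $q=k^{o(1)}$. This proves (b) with $\lambda=2\lambda_0+3$. □

*Proof of Theorem 4.2.* For $N=2,4,8,\dots$ and $x=(x_0,\dots,x_{N-1})\in\{-1,1\}^N$ put
$$D_x(s):=\eta N^{-\beta}x_j\sin(2\pi Ns)\qquad\text{for }j/N\le s\le(j+1)/N .$$
These functions have $\beta$-Hölder constant at most $2\pi\eta$. Call $x$ *even* if $\prod_jx_j=1$, and *odd* otherwise. Let $C_n$ consist of the functions $f$ such that, for some even $y$ of any of these lengths,
$$f\ge\frac{e^{\gamma_0(\log c_n+D_y)}-1}{\gamma_0}.$$

Let $N$ be the smallest power of two that exceeds $m$. In (9) take $\gamma\equiv\gamma_0$ and $D=D_x$. Let $x$ be uniform on the even vectors of length $N$ under one law, and on the odd vectors under the other. In both cases any $m$ coordinates of $x$ are independent fair signs. So the margins agree, and so do the laws of the records of any scheme. The depth is $\log c_n-2+O(\eta)$.

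The failure probability is $(k/n)e^2c_n^{-1}Ee^{g(x)}$, where
$$g(x):=\sup_{y\text{ even}}\ \inf_s\,(D_x(s)-D_y(s)).$$
For even $x$ we have $g(x)\ge0$. Now let $x$ be odd and $y$ even. If $y$ has length $N$, it differs from $x$ in some coordinate, and $\inf(D_x-D_y)=-2\eta N^{-\beta}$. If $y$ has length $N'\ne N$, we use that both functions have integral zero:
$$\inf(D_x-D_y)\le-\tfrac12\|D_x-D_y\|_1\le-\frac\eta\pi\big|N^{-\beta}-(N')^{-\beta}\big|\le-\frac\eta\pi(1-2^{-\beta})N^{-\beta}.$$
Since $N\le2m$, it follows that $g(x)\le-cm^{-\beta}$ for every odd $x$. □
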